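# Pfaffian Point Processes and the Spurious Atoms of the Gaussian Mixture NPMLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the Gaussian mixture NPMLE is fitted to a homogeneous sample, what is the law of the atoms that it invents? Near the critical variance misspecification, this question has an exact answer. For $\mathcal N(0,1-n^{-r})$ data and unit-variance components, the atom count is known to have a limit $\mathsf K_r$ when $r<1/4$. We prove that, as $r\uparrow1/4$, the spurious atoms converge on a logarithmic scale to a stationary Pfaffian point process with an explicit kernel. The count $\mathsf K_{1/4-\delta}$ is asymptotically normal, with centering $\frac{\pi+2}{2\pi^2}\log\frac1\delta$ and variance $\frac4{3\pi^2}\log\frac1\delta$.

Behind these limits is an exactly solvable convex program. Nonnegative least-squares regression of white noise on any finite family of decaying exponentials has a Pfaffian active set. The size of this set is distributed as the number of sign changes of a Gaussian power series, plus a fair coin.

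**Contents**

1. Introduction
2. The Active Set on a Finite Grid
3. The Atom Process on an Interval
4. Stability of the Atoms
5. The Poisson Edge Likelihood

## 1 Introduction

Where does the nonparametric maximum likelihood estimator (NPMLE) place its atoms when the data have no latent structure? The atoms are the active set of a random infinite-dimensional convex program, and each one changes the optimality condition for all the others. For smooth kernels, existing results bound their number or describe it implicitly. We compute their joint law in the near-critical regime discovered in [VM26].

Let $\widehat G_n$ be the NPMLE for unit-variance Gaussian location mixtures, computed from $n$ independent $\mathcal N(0,1-n^{-r_n})$ observations, where $r_n\to r\in(0,1/4)$. By [VM26], one atom carries almost all the mass. The others lie near $\pm\theta\sqrt{2\log n}$, with $1-\sqrt r\le\theta<1$. To describe them, let $\Pi$ be a unit-rate Poisson process on $(0,\infty)$, and put

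$$S(\theta)=\int_0^\infty y^{-\theta}\{\Pi(dy)-dy\},\qquad F_\nu(y)=\int y^{-\theta}\,\nu(d\theta),$$

$$\mathcal J(\nu)=\int S\,d\nu+\sum_{y\in\Pi}\big[\log\{1+F_\nu(y)\}-F_\nu(y)\big].$$

For $b\in(1/2,1)$, the functional $\mathcal J$ almost surely has a unique maximizer $\nu_b$ among finite positive measures compactly supported in $[b,1)$. This maximizer has a finite number $K_b$ of atoms [VM26, Proposition 5.10]. The rescaled noncentral atoms of $\widehat G_n$ converge to those of two independent copies of $\nu_{1-\sqrt r}$, and

$$|\operatorname{supp}\widehat G_n|\Rightarrow\mathsf K_r=1+K^+_{1-\sqrt r}+K^-_{1-\sqrt r}\tag{1.1}$$

[VM26, Theorem 1.3 and Proposition 5.13].

For $\mathsf K_{1/4-\delta}$, a lower bound of order $\log(1/\delta)/\log\log(1/\delta)$ is proved in [VM26, Proposition 1.4], with no upper bound. Our first theorem gives the true order, the constant and the fluctuations.

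**Theorem 1.1.** *As $\delta\downarrow0$,*

$$\frac{\mathsf K_{1/4-\delta}-\frac{\pi+2}{2\pi^2}\log(1/\delta)}{\sqrt{\log(1/\delta)}}\Rightarrow\mathcal N\Big(0,\frac4{3\pi^2}\Big).$$

These constants come from a description of the atom locations. A point process is *Pfaffian* with $2\times2$ matrix kernel $\mathbb K$ if its correlation functions are $\operatorname{Pf}(\mathbb K(s_i,s_j))_{i,j\le p}$ for all $p$. On a finite set, the correlation function is the probability that the distinct sites $s_1,\dots,s_p$ are all occupied. Define

$$k(u)=\operatorname{sech}\frac u2,\qquad f=\frac k{2\pi},\qquad f_2(u)=(f*f)(u)=\frac u{2\pi^2\sinh(u/2)},$$

$$m(u)=\frac2\pi\arctan\sinh\frac u2,\qquad N=m-m*f.$$

Then $m'=2f$, $m(\pm\infty)=\pm1$ and $N'=2(f-f_2)$.

**Theorem 1.2.** *Put $t(\theta)=-\log(4\theta-2)$ and $T=t(b)$. Let $b\downarrow1/2$, and choose deterministic $\tau=\tau(b)$ with $\tau\to\infty$ and $T-\tau\to\infty$. Then $\{t(\theta)-\tau:\theta\in\operatorname{supp}\nu_b\}$ converges in law, in the vague topology, to the stationary Pfaffian process with kernel*

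$$\mathbb K(s,t)=\begin{pmatrix}\frac18(3f+f_2)'&\frac12(f+f_2)\\-\frac12(f+f_2)&N\end{pmatrix}(t-s).\tag{1.2}$$

*Its intensity is $\kappa=(\pi+2)/(4\pi^2)$.*

Both theorems rest on an exact finite-dimensional result. Let $G$ be the centered stationary Gaussian process with covariance $k$. For a signed measure $\omega$, write $\|\omega\|^2=\iint k(s-t)\,\omega(ds)\omega(dt)$. For compact $I\subset\mathbb R$, set

$$\mu_I=\operatorname*{argmax}_{\mu\ge0\text{ on }I}\Big\{\int G\,d\mu-\frac12\|\mu\|^2\Big\},\qquad\Xi_I=\operatorname{supp}\mu_I.\tag{1.3}$$

When $I=[0,T]$ we write $\mu_T$ and $\Xi_T$. The functions $x\mapsto\sqrt{2h}\,e^{-hx}$, with $h=e^{-t}/4$, have Gram kernel $k$ in $L^2(0,\infty)$. Thus (1.3) is the least-squares fit of a completely monotone function to white noise, with the decay rates restricted by $I$.

**Theorem 1.3.** *Let $I=\{t_1<\dots<t_q\}$ be any finite set. Put $t_0=-\infty$, $t_{q+1}=\infty$, and*

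$$D_{ij}=\tfrac14(\mathbf 1_{\{j=i-1\}}-\mathbf 1_{\{j=i+1\}}),\qquad H_{ij}=\tfrac14\{m(t_j-t_{i-1})-m(t_j-t_{i+1})\},$$

$$N_I(s,t)=m(t-s)-\frac14\sum_{l=0}^q\{m(t_l-s)m(t_{l+1}-t)-m(t_{l+1}-s)m(t_l-t)\}.\tag{1.4}$$

1. *The set $\Xi_I$ is Pfaffian with kernel*
$$\begin{pmatrix}D_{ij}&H_{ij}\\-H_{ji}&N_I(t_i,t_j)\end{pmatrix}.$$
2. *Its size has the law of $V_I+\iota$, where $V_I$ counts the sign changes of $G(t_1),\dots,G(t_q)$ and $\iota$ is an independent Bernoulli$(1/2)$ variable.*

The second assertion identifies all conic intrinsic volumes of a cone generated by finitely many exponentials. It also gives a Wilks-type law for the edge likelihood, sharpening the lower bound in [VM26, Proposition 5.18].

**Proposition 1.4.** *Let $V_T$ count the zeros of $G$ in $[0,T]$. Then $\|\mu_T\|^2$ is a chi-square mixture with $V_T+\iota$ degrees of freedom. There is a coupling under which $2\mathcal J(\nu_b)=\|\mu_T\|^2+O_{\mathbb P}(1)$ as $T=t(b)\to\infty$. In particular, $\mathcal J(\nu_b)/T\to1/(4\pi)$ in probability.*

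So a spurious atom, although it has two free parameters, adds on average only $2\pi/(\pi+2)\approx1.22$ to twice the log likelihood.

As in [VM26], the sample size tends to infinity first. The convergence (1.1) holds along every convergent sequence $r_n$, and the limit law is continuous in $r$, so the convergence is uniform on compact subsets of $(0,1/4)$. Theorem 1.1 therefore holds for $|\operatorname{supp}\widehat G_n|$ itself when $r_n=1/4-\delta_n$ and $\delta_n\downarrow0$ slowly enough. We do not quantify this rate, and we do not treat $r_n=1/4$.

### 1.1 Preliminaries

#### 1.1.1 Notation and Pfaffians

The letter $C$ denotes deterministic constants, and $R$ denotes almost surely finite random variables. Both may change between lines, and neither depends on $b$ or $T$.

For an antisymmetric matrix $X$, let $X_J$ be its principal submatrix on $J$, and set $X^\dagger_{ij}=(-1)^{i+j+1}X_{ij}$. We use two standard expansions for matrices of even size; see [Ste90] and [CSS13, Appendix A]:

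$$\operatorname{Pf}(X^\dagger+Y)=\sum_J\operatorname{Pf}X_J\operatorname{Pf}Y_{J^c},\qquad\frac{\operatorname{Pf}(X+Y)}{\operatorname{Pf}Y}=\sum_J\operatorname{Pf}X_J\operatorname{Pf}(-Y^{-1})_J.\tag{1.5}$$

The sums run over sets of even size, and the second requires $Y$ to be invertible.

#### 1.1.2 The sech process

Since $\widehat f(\lambda)=\int e^{i\lambda u}f(u)\,du=\operatorname{sech}\pi\lambda$, the process $G$ has real-analytic paths, and its derivatives at distinct points are jointly nondegenerate. Stationarity and Borel–Cantelli give

$$|G^{(i)}(t)|\le R(1+t),\qquad t\ge0,\quad0\le i\le3.\tag{1.6}$$

For finite $J\subset\mathbb R$, put $B_J(t)=\prod_{z\in J}\tanh\{(t-z)/2\}$, and let $G_J$ be the restriction of $G$ to $J$. The next lemma records two known properties of $G$.

**Lemma 1.5.**

1. *The residual $G-\mathbb E[G\mid G_J]$ has the law of $B_JG$. Moreover, $\|B_J\omega\|\le\|\omega\|$ for every finite signed measure $\omega$.*
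2. *If $t_1<\dots<t_{2p}$, then $\mathbb E\prod_i\operatorname{sgn}G(t_i)=\operatorname{Pf}\big(\frac2\pi\arcsin k(t_j-t_i)\big)_{i<j}$.*

*Proof.* Both claims in the first assertion follow by iterating

$$k(s-t)-k(s-z)k(t-z)=B_{\{z\}}(s)B_{\{z\}}(t)k(s-t);$$

compare [MS13, Lemma 4.2]. With $x=\tanh(t/2)$, the process $G$ has the law of $\sqrt{1-x^2}\sum_ja_jx^j$ for independent standard Gaussians $a_j$. The second assertion is then the sign-moment formula of Matsumoto and Shirai [MS13, Theorem 2.6]. □

#### 1.1.3 Optimality

We will also use (1.3) with other data in place of $G$.

**Lemma 1.6.** *For continuous data $g$ on a compact set $I$, the maximizer $\mu$ exists and is unique. It is characterized by the Karush–Kuhn–Tucker (KKT) conditions*

$$\Gamma:=g-k*\mu\le0\ \text{ on }I,\qquad\Gamma=0\ \text{ on }\operatorname{supp}\mu.$$

*If $I=[0,T]$ and $|g^{(i)}(t)|\le R(1+t)$ for $i\le3$, then $\mu[t,t+1]$, $(k*\mu)(t)$ and $|\Gamma^{(i)}(t)|$, $i\le3$, are at most $CR(1+t)$ on $I$.*

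*Proof.* The objective is weakly continuous. It is coercive because $k>0$, and strictly concave because $\widehat k>0$. Its first variation is $\Gamma$. If $a\in[t,t+1]$ is a support point, then $k(1)\mu[t,t+1]\le(k*\mu)(a)=g(a)$. The other bounds follow from $|k^{(i)}(u)|\le Ce^{-|u|/2}$. □

### 1.2 Related literature

Lindsay [Lin83] developed the geometry of the NPMLE, and Polyanskiy and Wu [PW20] bounded its support by $O_{\mathbb P}(\log n)$ for subgaussian data. For means confined to a cube and a finitely supported truth, Han, Shen and Wu [HSW26] prove that the atom count is tight, and they ask about its limit law. The closest work is [VM26]. From it we take the functional $\mathcal J$ and the strong approximation of $S$ by the sech process.

Exact laws are classical for the Grenander estimator, where the number of pieces under a uniform truth is governed by the cycles of a random permutation [And54, GP83]. We know of no earlier exact law for the atoms of a mixture with an analytic kernel.

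The real zeros of $G$ are Pfaffian [For10, MS13], and this yields the persistence exponent $3/16$ [PS18, FTZ22]. The conditioning property in Lemma 1.5 goes back to Peres and Virág [PV05] in the complex case. Our process is different from the zero set, whose intensity is $1/(2\pi)$. The new observation is that primal and dual feasibility in (1.3) are both sign events for $G$, so that the constrained optimizer is solvable too. The passage from a generating function to a kernel follows the pattern of [BR05].

The factorization of active-set probabilities into two orthant probabilities is due to Kudô [Kud63]. Central limit theorems for conic intrinsic volumes appear in [GNP17, Kab26]. They concern the degrees of freedom, which here grow at a different rate from the number of atoms. Qualitative nondegeneracy, and the splitting of an atom over at most two grid points, have analogues in [DP17, PS25]. The exponential weight in Section 4 is in the spirit of Combes and Thomas [CT73].

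## 2 The Active Set on a Finite Grid

This section proves Theorem 1.3. We write each active-set probability as a product of two Pfaffians and then sum these products.

Identify the sites of $I$ with $1,\dots,q$, and put $\sigma_i=\operatorname{sgn}G(t_i)$. For $i\in L\subset I$, let $\operatorname{rk}_L(i)$ be the rank of $i$ in $L$. Define

$$\Sigma_{ij}=\operatorname{sgn}(j-i),\qquad M_{ij}=m(t_j-t_i),\qquad A=\Sigma-M,\qquad E=\Sigma+\Sigma^\dagger.$$

For $i<j$ we have $A_{ij}=\frac2\pi\arcsin k(t_j-t_i)$. Every even principal submatrix of $\Sigma$ has Pfaffian one.

### 2.1 Primal and dual sign patterns

**Lemma 2.1.** *For every $J\subset I$,*

$$\mathbb P\{\Xi_I=J\}=\mathbb P\{\sigma_i=(-1)^{\operatorname{rk}_J(i)},\ i\in J\}\;\mathbb P\{\sigma_i=(-1)^{i+\operatorname{rk}_{J^c}(i)},\ i\in J^c\}.$$

*Proof.* Let $k_J$ be the covariance matrix of $G_J$. By Lemma 1.6, $\Xi_I=J$ exactly when

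$$w:=k_J^{-1}G_J>0\qquad\text{and}\qquad G-\mathbb E[G\mid G_J]\le0\ \text{ on }J^c.\tag{2.1}$$

These two events are independent.

The vector $w$ has covariance $k_J^{-1}$. The $\{i,j\}$ block of this matrix is the inverse of the conditional covariance of $(G(t_i),G(t_j))$ given the other coordinates in $J$. By Lemma 1.5, the conditional correlation is $(-1)^lk(t_i-t_j)$, where $l$ counts the sites of $J$ strictly between $i$ and $j$. Inverting a $2\times2$ covariance matrix reverses the sign of its correlation. Hence the variables $(-1)^{\operatorname{rk}_J(i)}w_i$ have correlation matrix $k_J$, which gives the first factor.

The residual in (2.1) has the law of $B_JG$. For $i\notin J$, the sign of $B_J(t_i)$ is $(-1)^{|J|+i+\operatorname{rk}_{J^c}(i)}$. The symmetry $G\mapsto-G$ now gives the second factor. □

**Lemma 2.2.** *Let $q$ be even and $Z=\operatorname{diag}(z_1,\dots,z_q)$. Then*

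$$\mathbb E\Big[\prod_{i\in\Xi_I}z_i\,;\ |\Xi_I|\text{ even}\Big]=\frac{\operatorname{Pf}(E+ZMZ-M)}{2\operatorname{Pf}E}.\tag{2.2}$$

*Above the diagonal, $E^{-1}$ equals $-1/4$ at the positions $(i,i+1)$ and $(1,q)$, and vanishes elsewhere. For $q=2$ the two contributions are added.*

*Proof.* Let $L\subset I$ have even size, and let $\epsilon_i\in\{\pm1\}$. Expand the indicator $\prod_{i\in L}\frac12\{1+(-1)^{\operatorname{rk}_L(i)}\epsilon_i\sigma_i\}$. Odd sign moments vanish, and even ones are Pfaffians of $A$ by Lemma 1.5. The first identity in (1.5), applied on $L$ with $Y=\Sigma_L$, gives

$$\mathbb P\{\sigma_i=(-1)^{\operatorname{rk}_L(i)}\epsilon_i,\ i\in L\}=2^{-|L|}\operatorname{Pf}(\Sigma_{ij}-\epsilon_i\epsilon_jA_{ij})_{i,j\in L}.\tag{2.3}$$

Use $\epsilon_i=1$ on $J$ and $\epsilon_i=(-1)^i$ on $J^c$. For even $|J|$, Lemma 2.1 becomes

$$\mathbb P\{\Xi_I=J\}=2^{-q}\operatorname{Pf}M_J\operatorname{Pf}(\Sigma+A^\dagger)_{J^c}.$$

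Multiply by $\prod_{i\in J}z_i$ and sum, using (1.5) again. The result is

$$2^{-q}\operatorname{Pf}(\Sigma^\dagger+A+ZMZ)=2^{-q}\operatorname{Pf}(E+ZMZ-M).$$

The same identity gives $\operatorname{Pf}E=2^{q-1}$, which proves (2.2).

Finally, $E_{ij}=2\operatorname{sgn}(j-i)\mathbf 1_{\{j-i\text{ odd}\}}$. Extend this formula to the rows $0$ and $q+1$. Then

$$E_{i-1,j}-E_{i+1,j}=4\cdot\mathbf 1_{\{i=j\}},\qquad E_{0,j}=-E_{q,j},\qquad E_{q+1,j}=-E_{1,j},$$

and these relations identify the inverse. □

### 2.2 The kernel and the size

*Proof of Theorem 1.3.* We remove the parity restrictions by adding sites and sending them to $\pm\infty$, with diverging mutual distances. The covariance matrix converges to the direct sum of $k_I$ and an identity matrix. In the limit, each added site is active with probability $1/2$, independently of everything else, and it carries an independent sign. Formula (2.2) passes to this limit.

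For the first assertion, add one site at $-\infty$ and one or two at $+\infty$, so that the total number is even. Give the added sites weight $z_i=1$. With all matrices indexed by the enlarged set, and $W=Z-\mathrm{Id}$, (2.2) reads

$$\mathbb E\prod_{i\in\Xi_I}(1+W_{ii})=\frac{\operatorname{Pf}(E+WM+MW+WMW)}{\operatorname{Pf}E}.\tag{2.4}$$

Put $D=E^{-1}$, $H=DM$ and $Q=M-MDM$. Let $\mathbb L$ be the kernel with blocks $\big(\begin{smallmatrix}D_{ij}&H_{ij}\\-H_{ji}&Q_{ij}\end{smallmatrix}\big)$. The usual Fredholm Pfaffian expansion and a Schur complement give

$$\Big(\sum_J\operatorname{Pf}\mathbb L_J\prod_{i\in J}W_{ii}\Big)^2=\det\begin{pmatrix}D&\mathrm{Id}+HW\\-\mathrm{Id}-WH^{\mathsf T}&WQW\end{pmatrix}=\frac{\det\{WQW+(\mathrm{Id}+WMD)E(\mathrm{Id}+DMW)\}}{\det E},$$

where $J$ now runs over all sets of sites. The matrix in braces equals $E+WM+MW+WMW$. So the sum over $J$ and the polynomial (2.4) have the same square. Both equal one at $W=0$, hence they coincide. Comparing coefficients gives $\mathbb P\{J\subset\Xi_I\}=\operatorname{Pf}\mathbb L_J$.

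On the original sites, $D$ and $H$ have the stated entries. In $(MDM)_{ij}$, pairs of infinite sites contribute zero, and the remaining terms give $Q_{ij}=N_I(t_i,t_j)$.

For the second assertion, first let $q$ be even, and take $Z=z\,\mathrm{Id}$. By the second identity in (1.5), twice the right side of (2.2) is

$$\sum_J(z^2-1)^{|J|/2}\operatorname{Pf}M_J\operatorname{Pf}(-E^{-1})_J.\tag{2.5}$$

Arrange the sites in a directed cycle. Matchings made of cycle edges are noncrossing, so they have positive Pfaffian sign. Hence $\operatorname{Pf}(-E^{-1})_J$ is $2^{-|J|}$ times the number of perfect matchings of $J$ by cycle edges.

Call an edge *rising* if $\sigma$ goes from $-1$ to $+1$ along it, and let $U$ count the rising edges. Rising edges are disjoint. All edges of a given matching of $J$ are rising exactly when $\sigma$ alternates on $J$ with a prescribed first sign. By (2.3), this has probability $2^{-|J|}\operatorname{Pf}M_J$. Thus (2.5) equals $\mathbb E\{1+(z^2-1)\}^U=\mathbb Ez^{2U}$. Since $U=\lceil V_I/2\rceil$,

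$$\mathbb P\{|\Xi_I|=2j\}=\tfrac12\mathbb P\{U=j\}=\mathbb P\{V_I+\iota=2j\}.\tag{2.6}$$

For general $q$, put $a(z)=\mathbb Ez^{|\Xi_I|}-\mathbb Ez^{V_I+\iota}$. Adding a site at infinity multiplies $a$ by $(1+z)/2$. By (2.6), the polynomial $(1+z)^la(z)$ is odd whenever $q+l$ is even. If $P$ and $(1+z)^2P$ are both odd polynomials, then $zP$ is both odd and even, so $P=0$. Therefore $a=0$. □

## 3 The Atom Process on an Interval

This section solves (1.3) on $[0,T]$ and computes the constants. An atom can occupy two adjacent sites of a fine grid, so we count runs of consecutive active sites.

Let $I_\eta$ be the uniform grid of mesh $\eta$ in $[0,T]$, including both endpoints. Write $\mu^\eta$, $\Xi^\eta$ and $\Gamma^\eta$ for its optimizer, active set and KKT field. Put $\Gamma_T=G-k*\mu_T$.

### 3.1 Grid approximation

**Lemma 3.1.** *Almost surely, $\Xi_T$ is finite, $\mu^\eta\to\mu_T$ weakly, and $\Gamma^\eta\to\Gamma_T$ in $C^2[0,T]$. For small $\eta$, the set $\Xi^\eta$ consists of $\Xi_T\cap\{0,T\}$ and, for each interior atom, one run of length one or two that converges to it.*

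*Proof.* The field $\Gamma_T$ is analytic on $\mathbb R$. It is nonzero because $k*\mu_T$ vanishes at infinity and $G$ does not. So $\Xi_T$ is finite. The masses of the $\mu^\eta$ are bounded, and every weak limit satisfies the KKT conditions on $[0,T]$. This gives both convergence statements.

Next we use Bulinskaya's lemma [AW09, Proposition 6.11]: a $C^1$ random map from an open subset of $\mathbb R^p$ to $\mathbb R^{p+1}$, with locally uniformly bounded one-point densities, almost surely has no zero. Fix the number of atoms and the set of active endpoints. The masses and interior locations satisfy equally many equations, namely $\Gamma_T=0$ at each atom and $\Gamma_T'=0$ at each interior atom. Each of the following adds one more equation than it adds unknowns:

- a zero of $\Gamma_T$ in $[0,T]$ that is not an atom;
- an interior atom with $\Gamma_T''=0$;
- an endpoint atom with $\Gamma_T'=0$.

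Each equation sets a distinct value or derivative of $G$ equal to a smooth deterministic function of the unknowns. By joint nondegeneracy, all three events are null.

For small $\eta$, it follows that $\Gamma^\eta$ is negative away from $\Xi_T$, strictly concave near each interior atom, and strictly decreasing inward near each endpoint atom. Since $\Gamma^\eta\le0$ on the grid, its grid zeros near an interior atom are adjacent. Its only possible grid zero near an endpoint atom is the endpoint. Weak convergence supplies at least one active site near each atom. □

### 3.2 The continuum kernel

Write $m_s(u)=m(u-s)$ and $[a,b]=ab'-a'b$, and define

$$N_T(s,t)=N(t-s)+\frac14\int_{-\infty}^0[m_s+1,m_t+1]\,du+\frac14\int_T^\infty[m_s-1,m_t-1]\,du.\tag{3.1}$$

**Proposition 3.2.** *The process $\Xi_T\cap(0,T)$ is Pfaffian with kernel*

$$\mathbb K_T(s,t)=\begin{pmatrix}\frac12f'(t-s)+\frac1{16}\partial_s\partial_tN_T&f(t-s)+\frac14\partial_sN_T\\-f(t-s)+\frac14\partial_tN_T&N_T\end{pmatrix}.$$

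*For $s,t\in[0,T]$, entrywise,*

$$|\mathbb K_T-\mathbb K|\le C\{e^{-(s+t)/2}+e^{-(2T-s-t)/2}\},\qquad|\mathbb K_T|+|\mathbb K|\le Ce^{-|s-t|/4}.\tag{3.2}$$

*Proof.* For $I=I_\eta$, the sum in (1.4) converges, with all derivatives in $s$ and $t$, to

$$m_s(0)-m_t(0)+\int_0^T[m_s,m_t]\,du+m_s(T)-m_t(T).$$

Since $\int_{\mathbb R}[m_s,m_t]\,du=4(m*f)(t-s)$, this gives $N_{I_\eta}\to N_T$. For an interior site $i$, the quantity $H_{ij}/\eta$ is a smooth function of $t_j-t_i$ that converges to $f$ with all derivatives.

Let $\Xi^{\eta,\circ}$ consist of the active sites $i\in\{2,\dots,q-2\}$ for which $i+1$ is inactive. By Lemma 3.1, it converges almost surely to $\Xi_T\cap(0,T)$ as a counting measure on $[0,T]$. To compute its correlations, introduce anticommuting symbols with the antisymmetric pairing

$$\langle\psi_i\psi_j\rangle=D_{ij},\qquad\langle\psi_i\chi_j\rangle=H_{ij},\qquad\langle\chi_i\chi_j\rangle=N_{I_\eta}(t_i,t_j).$$

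Extend it by the alternating multilinear rule $\langle v_1\cdots v_{2p}\rangle=\operatorname{Pf}(\langle v_av_b\rangle)$. Theorem 1.3 says that $\mathbb P\{J\subset\Xi^\eta\}=\langle\prod_{i\in J}\psi_i\chi_i\rangle$.

Let $J\subset\{2,\dots,q-2\}$ have $p$ elements. If two are adjacent, then $J\not\subset\Xi^{\eta,\circ}$. Otherwise every $\psi$ must be paired with a $\chi$, so

$$\mathbb P\{J\subset\Xi^{\eta,\circ}\}\le\mathbb P\{J\subset\Xi^\eta\}\le C_p\eta^p.\tag{3.3}$$

Now let the sites of $J$ converge to distinct points of $(0,T)$, and put $\dot\chi_i=(\chi_{i+1}-\chi_i)/\eta$. Inclusion–exclusion gives

$$\mathbb P\{J\subset\Xi^{\eta,\circ}\}=\Big\langle\prod_{i\in J}\psi_i\chi_i(1-\psi_{i+1}\chi_{i+1})\Big\rangle=\Big\langle\prod_{i\in J}(\psi_i\chi_i+\eta\,\psi_i\psi_{i+1}\chi_i\dot\chi_i)\Big\rangle.$$

Pairing a $\psi$ with a $\chi$ or a $\dot\chi$ costs $O(\eta)$, and two $\psi$'s from different factors pair to zero. A quartic factor therefore contributes $O(\eta^3)$ unless its two $\psi$'s are paired together, which gives $D_{i,i+1}=-1/4$. Consequently

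$$\eta^{-p}\,\mathbb P\{J\subset\Xi^{\eta,\circ}\}=\Big\langle\prod_{i\in J}\big(\eta^{-1}\psi_i+\tfrac14\dot\chi_i\big)\chi_i\Big\rangle+O(\eta^2).$$

Each factor is again a product of two linear symbols. The main term is thus a single Pfaffian, and its entries converge to those of $\mathbb K_T$. The bound (3.3) dominates the Riemann sums and bounds every moment of $|\Xi^{\eta,\circ}|$. The correlation functions therefore pass to the limit.

The two integrals in (3.1), and their derivatives, are $O(e^{-(s+t)/2})$ and $O(e^{-(2T-s-t)/2})$ respectively. Replacing $N_T$ by $N(t-s)$ and using $N'=2(f-f_2)$ turns $\mathbb K_T$ into (1.2). Since $N(\pm\infty)=0$, all entries of (1.2) are $O(e^{-|s-t|/4})$. This proves (3.2). □

### 3.3 Mean, variance and local limit

**Proposition 3.3.** *As $T\to\infty$,*

$$\frac{|\Xi_T|-\kappa T}{\sqrt T}\Rightarrow\mathcal N\Big(0,\frac2{3\pi^2}\Big).$$

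*If $\tau\to\infty$ and $T-\tau\to\infty$, then $\Xi_T-\tau$ converges in law to the Pfaffian process with kernel (1.2).*

*Proof.* We may ignore the two endpoints. By (3.2), the mean count is $\kappa T+O(1)$, where

$$\kappa=\tfrac12\{f(0)+f_2(0)\}=\frac1{4\pi}+\frac1{2\pi^2}.$$

Likewise the variance is $vT+O(1)$, where

$$v=\kappa-\frac14\int(f+f_2)^2-\frac18\int(3f+f_2)'N=\kappa-\frac14\int(f+f_2)^2+\frac14\int(3f+f_2)(f-f_2).$$

The integrals of $\widehat f^{\,j}=\operatorname{sech}^j\pi\lambda$ for $j=1,2,3,4$ are $1$, $2/\pi$, $1/2$ and $4/(3\pi)$. Plancherel's identity gives

$$v=\frac1{4\pi}\int\big(\widehat f+2\widehat f^{\,2}-2\widehat f^{\,3}-\widehat f^{\,4}\big)\,d\lambda=\frac2{3\pi^2}.$$

Each matching in the expansion of a $p$-point Pfaffian partitions the $p$ points into cycles. The $p$th factorial cumulant is the integral of the terms with a single cycle. By (3.2), it is $O_p(T)$, so the ordinary cumulants are $O_p(T)$ as well. After normalization, all cumulants of order at least three tend to zero. This proves the central limit theorem.

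The shifted correlation functions converge locally uniformly by (3.2). Hadamard's inequality bounds them by $C^pp^{p/2}$. The limiting moments are therefore determinate, and the point processes converge. □

## 4 Stability of the Atoms

This section shows that an exponentially decaying change of the data alters the atom count by only $O_{\mathbb P}(1)$. The change may depend arbitrarily on $G$. We combine a deterministic locality estimate with quantitative nondegeneracy of the Gaussian optimizer.

### 4.1 Exponential locality

**Lemma 4.1.** *Let $\mu$ and $\widetilde\mu$ be the optimizers on $[0,T]$ for continuous data $g$ and $\widetilde g$. Put $\omega=\widetilde\mu-\mu$. For every $s\in\mathbb R$ and every finite, possibly empty, set $J$,*

$$\Big|\int k(t-s)B_J(t)\,\omega(dt)\Big|\le2e^{-s/8}\Big(\int e^{t/4}|\widetilde g-g|\,d(\mu+\widetilde\mu)\Big)^{1/2}.$$

*Proof.* The KKT conditions show that $(\widetilde\Gamma-\Gamma)\omega=-\Gamma\widetilde\mu-\widetilde\Gamma\mu$ is a positive measure. Integrate $e^{t/4}$ against it. With $\omega_1=e^{t/8}\omega$, we obtain

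$$\iint e^{(t-u)/8}k(t-u)\,\omega_1(du)\omega_1(dt)\le\int e^{t/4}(\widetilde g-g)\,d\omega.\tag{4.1}$$

The Fourier transform of $e^{u/8}k(u)$ is $2\pi\operatorname{sech}(\pi\lambda-i\pi/8)$. Put $\alpha=\cos(\pi/8)$. Because $|\cosh(x+ia)|^2=\cosh^2x-\sin^2a$, this transform has real part at least $\alpha\widehat k$ and modulus at most $\widehat k/\alpha$.

The first bound shows that the left side of (4.1) is at least $\alpha\|\omega_1\|^2$. The second, with Cauchy–Schwarz and $\int\widehat k=2\pi$, gives

$$\Big|\int k(t-s)B_J\,d\omega\Big|=e^{-s/8}\Big|\int e^{(s-t)/8}k(s-t)B_J\,d\omega_1\Big|\le\alpha^{-1}e^{-s/8}\|B_J\omega_1\|.$$

Lemma 1.5 and $\alpha^{-3/2}<2$ finish the proof. □

### 4.2 Quantitative nondegeneracy

The preceding error is exponentially small in the position, so subexponential margins will suffice. Put $\mathsf d(t)=\min\{1,\operatorname{dist}(t,\Xi_T)\}$.

**Lemma 4.2.** *Fix $c>0$. With probability tending to one as $t_0\to\infty$, uniformly in $T\ge2$, every atom $a\ge t_0$ and every $t\in[t_0,T]$ satisfy*

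$$\mu_T\{a\}\ge e^{-ca},\qquad|B_{\Xi_T\setminus\{a\}}(a)|\ge e^{-ca},\qquad\Gamma_T(t)\le-e^{-ct}\,\mathsf d(t)^2.\tag{4.2}$$

*Proof.* Write $B=B_{\Xi_T}$. Fix an integer $s\in[1,T-1]$; every point of $[0,T]$ is within distance two of such an integer. Almost surely $s\notin\Xi_T$.

The standard normal hazard rate at $u$ is at most $1+u_+$. Hence, for a standard normal $\xi$, every real $x$, and $\epsilon,\Lambda>0$,

$$\mathbb P\{\xi\le x+\epsilon,\ \xi\le\Lambda\mid\xi\ge x\}\le\epsilon(1+\Lambda).\tag{4.3}$$

*Separation.* Put $\ell(u)=\log\coth(|u|/4)$ and

$$Y_s=\sum_{z\in\Xi_T}\ell(s-z)+\sum_{\substack{a\in\Xi_T\\|a-s|\le3}}\ \sum_{z\in\Xi_T\setminus\{a\}}\ell(a-z).$$

We have $\ell\in L^1\cap L^2$, and the correlation functions of order at most four are bounded uniformly in $T$. Expanding the square, and counting the endpoints as if they were always atoms, gives $\mathbb EY_s^2\le C$. Clearly $|B(s)|\ge e^{-Y_s}$, and $|B_{\Xi_T\setminus\{a\}}(a)|\ge e^{-Y_s}$ for atoms with $|a-s|\le3$. We also have

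$$|B(t)|\ge\tfrac13\mathsf d(t)e^{-CY_s},\qquad|t-s|\le2.\tag{4.4}$$

Indeed, $|\tanh(u/2)|=e^{-\ell(2u)}$. If $\mathsf d(t)=1$, then $\ell(2(t-z))\le C\ell(s-z)$ for each atom $z$. Otherwise the atom $a$ nearest to $t$ contributes a factor at least $\mathsf d(t)/3$, and every other atom satisfies $2|t-z|\ge|a-z|$.

*Masses.* Condition on $\Xi^\eta=J$. By (2.1), the masses have density proportional to $\exp(-w^{\mathsf T}k_Jw/2)$ on the positive orthant. Fix $i\in J$, condition also on the other masses, and put $x=\sum_{j\ne i}k(t_i-t_j)w_j$. Then $G(t_i)=w_i+x$ is a standard normal conditioned to exceed $x$. Thus (4.3) gives

$$\mathbb P\{0<\mu^\eta\{t_i\}\le\epsilon,\ G(t_i)\le\Lambda\}\le\epsilon(1+\Lambda)H_{ii}.$$

The sum of $H_{ii}$ over $|t_i-s|\le3$ is bounded. Lemma 3.1 and Fatou's lemma yield

$$\mathbb P\{\text{some atom }a\text{ has }|a-s|\le2,\ \mu_T\{a\}<\epsilon,\ G(a)<\Lambda\}\le C\epsilon(1+\Lambda).\tag{4.5}$$

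*Dual margin.* Call $J\subset I_\eta$ *regular* if its runs have length at most two and $\operatorname{dist}(s,J)>\eta$. For regular $J$, form $L\supset J$ by adding to each singleton run its neighbor in the direction of $s$. Then $L$ is a disjoint union of adjacent pairs. So $B_L$ is positive at $s$ and on $I_\eta\setminus L$. Define

$$\xi=-\frac{G(s)-\mathbb E[G(s)\mid G_L]}{B_L(s)},\qquad\varphi(t)=B_L(t)k(t-s).$$

By Lemma 1.5, $\xi$ is standard normal and $G=G^\perp-\xi\varphi$, with $G^\perp$ independent of $\xi$.

Since $\varphi$ vanishes on $L$, neither the masses nor the constraints on $L\setminus J$ in (2.1) involve $\xi$. The remaining constraints say that $\xi\ge x$, for some $x$ determined by $G^\perp$. On $\{\Xi^\eta=J\}$,

$$\xi-x=\min_{I_\eta\setminus L}(-\Gamma^\eta/\varphi).$$

To use (4.3), we need an upper bound for $\xi$. By Lemma 1.5, the coefficient of $G(z)$ in $\mathbb E[G(s)\mid G_L]$ is

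$$\beta_z=k(s-z)\frac{B_{L\setminus\{z\}}(s)}{B_{L\setminus\{z\}}(z)}.$$

For $z\in L\setminus J$ this is positive: the other pairs contribute positive factors, and $z$ and $s$ lie on the same side of the partner of $z$. The coefficients $\beta_z$ reproduce the value at $s$ of each translate of $k$ centered in $L$, and hence of $k*\mu^\eta$. Therefore

$$\xi B_L(s)=-\Gamma^\eta(s)+\sum_{z\in L\setminus J}\beta_z\Gamma^\eta(z)\le|\Gamma^\eta(s)|.$$

Apply (4.3) conditionally on $G^\perp$, and sum over regular $J$. By Lemma 3.1, $\Xi^\eta$ is eventually regular and $B_L\to B^2$ uniformly. Fatou's lemma gives

$$\mathbb P\big\{|\Gamma_T(s)|<\Lambda B(s)^2,\ \ \Gamma_T(t)>-\epsilon k(t-s)B(t)^2\text{ for some }t\in[0,T]\big\}\le\epsilon(1+\Lambda).\tag{4.6}$$

*Conclusion.* For small $\gamma>0$, take $\Lambda=e^{\gamma s}$ and $\epsilon=e^{-2\gamma s}$. The bounds (4.5) and (4.6), and the bound $C(\gamma s)^{-2}$ for $\mathbb P\{Y_s>\gamma s/4\}$, are summable in $s$. So with the required probability, none of these events occurs for $s\ge t_0-2$. By (1.6) and Lemma 1.6, we may also assume that $|\Gamma_T(s)|$ and $\sup_{|t-s|\le2}G(t)$ are below $e^{\gamma s/2}$ for all such $s$. Together with (4.4), this gives all three inequalities near $s$, with the factor $e^{-C\gamma s}$. Choosing $\gamma$ small proves (4.2). □

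### 4.3 Matching the atoms

**Proposition 4.3.** *Let $\mathcal E_T$ be random $C^3$ functions with $|\mathcal E_T^{(i)}(t)|\le Re^{-t/2}$ for $t\in[0,T]$ and $i\le3$. Let $\widetilde\mu_T$ be the optimizer for the data $G+\mathcal E_T$, and let $\widetilde\Xi_T$ be its support. Then*

$$\big|\|\widetilde\mu_T\|^2-\|\mu_T\|^2\big|\le R.$$

*Moreover, the following holds with probability tending to one as $t_0\to\infty$, uniformly in $T\ge2$. The intervals*

$$U_a=[a-e^{-a/20},a+e^{-a/20}],\qquad a\in\Xi_T\cap[t_0,T],$$

*are disjoint, each contains exactly one point of $\widetilde\Xi_T$, and together they cover $\widetilde\Xi_T\cap[t_0+1,T]$.*

*Proof.* Lemma 1.6 applies to both optimizers. The integral on the right in Lemma 4.1 is therefore bounded independently of $T$, and for all $s$ and $J$,

$$\Big|\int k(t-s)B_J\,d(\widetilde\mu_T-\mu_T)\Big|\le Re^{-s/8}.\tag{4.7}$$

Take $J=\emptyset$ and integrate in $s$ against $\mu_T+\widetilde\mu_T$. This proves the first assertion. The same choice gives

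$$|\widetilde\Gamma_T(t)-\Gamma_T(t)|\le Re^{-t/8}.\tag{4.8}$$

Now restrict to an event on which all the variables $R$ are below a fixed large number; implicit constants below may depend on it. Assume also that (4.2) holds from $t_0/3$ onward, with $c=1/200$, and take $t_0$ large. By (4.2), an atom $a\ge t_0/3$ is at distance at least $2e^{-ca}$ from every other atom. So the intervals are disjoint.

*There are no new atoms.* If $t\in\widetilde\Xi_T$ and $t\ge t_0/2$, then (4.2) and (4.8) give $\mathsf d(t)=O(e^{-0.06t})$. Hence $t\in U_z$ for some $z\in\Xi_T$, where $U_z$ is defined by the same formula. This proves the covering statement.

*No atom splits.* Suppose $U_a$ contains two points of $\widetilde\Xi_T$. The smaller is interior to $[0,T]$, so it is a double zero of $\widetilde\Gamma_T$. Thus $\widetilde\Gamma_T$ has three zeros in $U_a$, counted with multiplicity. Put $x=e^{-3ca}$, which exceeds $e^{-a/20}$. The Hermite remainder formula and Lemma 1.6 give

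$$|\widetilde\Gamma_T(a-x)|=O(ax^3)=O(ae^{-9ca}).$$

On the other hand $\mathsf d(a-x)=x$, so (4.2) and (4.8) give

$$|\widetilde\Gamma_T(a-x)|\ge e^{-7ca}-O(e^{-a/8}).$$

These bounds are incompatible for large $a$.

*No atom disappears.* Suppose $U_a\cap\widetilde\Xi_T=\emptyset$, and take $J=\Xi_T\setminus\{a\}$. By (4.2),

$$\Big|\int k(t-a)B_J\,d\mu_T\Big|=\mu_T\{a\}\,|B_J(a)|\ge e^{-a/100}.$$

Every $t\in\widetilde\Xi_T$ with $t\ge a/2$ lies in $U_z$ for some $z\in J$, so $|B_J(t)|=O(e^{-a/40})$. For $t<a/2$ we have $k(t-a)=O(e^{-a/4})$. Lemma 1.6 therefore gives

$$\Big|\int k(t-a)B_J\,d\widetilde\mu_T\Big|=O(a^2e^{-a/40}).$$

For large $a$, this contradicts (4.7) with $s=a$. □

## 5 The Poisson Edge Likelihood

This section proves Theorems 1.1 and 1.2 and Proposition 1.4. We show that $\nu_b$, in logarithmic coordinates, solves the quadratic problem (1.3) exactly for slightly perturbed data.

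Write $\nu=\nu_b$, $F=F_{\nu_b}$ and $h=\theta-1/2=e^{-t}/4$, and assume $T=t(b)\ge2$. The first variation of $\mathcal J$ is

$$\Psi_b(\theta)=S(\theta)-\sum_{y\in\Pi}y^{-\theta}\frac{F(y)}{1+F(y)}.\tag{5.1}$$

It is nonpositive on $[b,1)$ and vanishes on $\operatorname{supp}\nu$ [VM26, Section 5.4]. Below, all sums over $y$ run over points of $\Pi$.

For $y\ge1$, put $\Delta(y)=\Pi(1,y]-(y-1)$. The function

$$\zeta(\theta)=\theta\int_1^\infty y^{-\theta-1}\Delta(y)\,dy$$

is analytic on $\operatorname{Re}\theta>1/2$. Integration by parts gives

$$S(\theta)=\sum_{y\le1}y^{-\theta}-\frac1{1-\theta}+\zeta(\theta)\quad(\theta<1),\qquad\sum_{y>1}y^{-\theta}=\frac1{\theta-1}+\zeta(\theta)\quad(\theta>1).\tag{5.2}$$

We use the coupling of [VM26, Section 4.2]. The Komlós–Major–Tusnády theorem [EK86, Chapter 7, Corollary 5.3] provides a Brownian motion $W$, with $W(1)=0$, such that $|\Delta(y)-W(y)|\le R(1+\log y)$ for all $y\ge1$. Define

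$$G(t)=\sqrt{2h}\int_1^\infty y^{-\theta}\,dW(y)=\sqrt{2h}\;\theta\int_1^\infty y^{-\theta-1}W(y)\,dy.$$

Its covariance is $2\sqrt{hh'}/(h+h')=k(t-t')$. By (1.6), $S(\theta)\le R(1+t)h^{-1/2}$ for $t\ge0$.

### 5.1 A uniform mass bound

The nonlinear part of the likelihood is controlled by the total mass of the optimizer, which stays bounded as the number of atoms grows.

**Lemma 5.1.** *The total mass of $\nu_b$ is at most $R$.*

*Proof.* Put $h_j=e^{-j}/4$ and $w_j=\nu\{h_{j+1}<h\le h_j\}$. For $y>1$ we have $F(y)\ge w_jy^{-1/2-h_j}$, and hence

$$\frac{F(y)}{1+F(y)}\ge\frac{w_j}{1+w_j}\,y^{-1/2-h_j}.$$

If $w_j>0$, evaluate (5.1) at an atom in this block to obtain

$$\frac{w_j}{1+w_j}\sum_{y>1}y^{-1-2h_j}\le R(1+j)h_j^{-1/2}.$$

By (5.2), the sum is $(2h_j)^{-1}+O(1)$. Thus $w_j\le R(1+j)e^{-j/2}$ for all $j\ge j_0$, where $j_0$ is random but independent of $b$.

Let $w=\nu\{h>h_{j_0}\}$ be the remaining mass. Then $F(y)\ge w/y$ for $y>1$. If $w>0$, evaluating (5.1) at one of these atoms gives

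$$\sum_{y>1}\frac1y\,\frac w{y+w}\le\sup_{1/2+h_{j_0}\le\theta<1}S(\theta)<\infty.$$

The left side increases to $\sum_{y>1}y^{-1}=\infty$ as $w\to\infty$. So $w\le R$. □

### 5.2 Reduction to the quadratic problem

Let $\widetilde\mu_T$ be the image under $\theta\mapsto t(\theta)$ of the measure $(2h)^{-1/2}\nu(d\theta)$ restricted to $\theta\le3/4$. It is supported in $[0,T]$.

**Lemma 5.2.** *The measure $\widetilde\mu_T$ is the optimizer on $[0,T]$ for data $G+\mathcal E_T$, where $\mathcal E_T$ satisfies the hypothesis of Proposition 4.3. For each fixed $\theta_0>1/2$, the number of atoms of $\nu_b$ in $[\theta_0,1)$ is bounded by a finite random variable independent of $b$.*

*Proof.* For $y>1$, write $F/(1+F)=F-F^2/(1+F)$. Substituting (5.2) into (5.1) gives the exact identity

$$\Psi_b(\theta)=\frac{G(t)}{\sqrt{2h}}-\int\frac{\nu(d\theta')}{h+h'}-\frac1{1-\theta}+\Phi_b(\theta),\tag{5.3}$$

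where

$$\Phi_b(\theta)=\theta\int_1^\infty y^{-\theta-1}(\Delta-W)\,dy+\sum_{y\le1}\frac{y^{-\theta}}{1+F(y)}-\int\zeta(\theta+\theta')\,\nu(d\theta')+\sum_{y>1}\frac{y^{-\theta}F(y)^2}{1+F(y)}.$$

Lemma 5.1 gives $F(y)\le Ry^{-1/2}$ for $y>1$. All four terms of $\Phi_b$ are therefore analytic on $\operatorname{Re}\theta>0$, and locally bounded there uniformly in $b$. In particular, they have no singularity at $\theta=1/2$.

Multiplying (5.3) by $\sqrt{2h}$ gives $\sqrt{2h}\,\Psi_b=G+\mathcal E_T-k*\widetilde\mu_T$, with

$$\mathcal E_T(t)=\sqrt{2h}\Big\{\Phi_b(\theta)-\frac1{1-\theta}-\int_{\theta'>3/4}\frac{\nu(d\theta')}{h+h'}\Big\}.$$

The expression in braces is analytic and bounded by $R$ on a fixed complex neighborhood of $0\le h\le1/4$. Since $d/dt=-h\,d/dh$, Cauchy's estimates give the derivative bounds. The sign conditions on $\Psi_b$ are now exactly the KKT conditions of Lemma 1.6.

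Finally, the functions $(1-\theta)\Psi_b(\theta)$ extend analytically to $\operatorname{Re}\theta>1/2$ and are locally bounded there uniformly in $b$. Each equals $-1$ at $\theta=1$. Jensen's formula, on a disk centered at $1$ with radius between $1-\theta_0$ and $1/2$, bounds the number of their zeros in $[\theta_0,1)$. □

### 5.3 Counts, locations and likelihood

*Proof of Theorems 1.1 and 1.2.* Choose $t_0$ so that the matching in Proposition 4.3 holds with probability close to one. The unmatched atoms of $\nu_b$ satisfy $t(\theta)\le t_0+1$, so their number is tight by Lemma 5.2. The unmatched points of $\Xi_T$ lie in $[0,t_0]$, so their expected number is bounded by Proposition 3.2. Hence

$$K_b=|\Xi_T|+O_{\mathbb P}(1).$$

Matched atoms in a bounded window around $\tau$ are at distance $O(e^{-\tau/20})$ from each other. Proposition 3.3 now gives Theorem 1.2, as well as

$$\frac{K_b-\kappa T}{\sqrt T}\Rightarrow\mathcal N\Big(0,\frac2{3\pi^2}\Big).$$

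For $b=1-\sqrt{1/4-\delta}$ we have $T=\log(1/\delta)+O(1)$. Adding the two independent copies in (1.1) proves Theorem 1.1. □

*Proof of Proposition 1.4.* On $\{\Xi^\eta=J\}$ we have $\|\mu^\eta\|^2=G_J^{\mathsf T}k_J^{-1}G_J$. The event (2.1) depends only on the direction of $k_J^{-1/2}G_J$ and on an independent residual. The conditional law of $\|\mu^\eta\|^2$ is therefore $\chi^2_{|J|}$. Almost surely the zeros of $G$ in $[0,T]$ are simple and interior, so $V_{I_\eta}\to V_T$. Theorem 1.3 and Lemma 3.1 give the law of $\|\mu_T\|^2$.

Next, $\int\Psi_b\,d\nu=0$ implies

$$\mathcal J(\nu)=\sum_y\Big[\log\{1+F(y)\}-\frac{F(y)}{1+F(y)}\Big].$$

Each summand is $F^2/2+O(F^3)$. By Lemma 5.1, the points $y\le1$ and the cubic errors together contribute at most $R$. By (5.2),

$$\sum_{y>1}F(y)^2=\iint\Big\{\frac1{h+h'}+\zeta(\theta+\theta')\Big\}\,\nu(d\theta)\nu(d\theta').$$

The term containing $\zeta$ and the pairs with $\max(h,h')>1/4$ also contribute at most $R$. What remains is $\|\widetilde\mu_T\|^2$. Proposition 4.3 therefore gives $|2\mathcal J(\nu_b)-\|\mu_T\|^2|\le R$.

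Rice's formula and the ergodic theorem give $V_T/T\to\sqrt{-k''(0)}/\pi=1/(2\pi)$. Hence $\|\mu_T\|^2/T\to1/(2\pi)$ in probability, which proves the last assertion. □

## References

[And54] E. Sparre Andersen. On the fluctuations of sums of random variables II. *Math. Scand.*, 2:195–223, 1954.

[AW09] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[BR05] A. Borodin and E. M. Rains. Eynard–Mehta theorem, Schur process, and their Pfaffian analogs. *J. Stat. Phys.*, 121:291–317, 2005.

[CSS13] S. Caracciolo, A. D. Sokal, and A. Sportiello. Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. *Adv. Appl. Math.*, 50:474–594, 2013.

[CT73] J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34:251–270, 1973.

[DP17] V. Duval and G. Peyré. Sparse regularization on thin grids I: the Lasso. *Inverse Problems*, 33:055008, 2017.

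[EK86] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[For10] P. J. Forrester. The limiting Kac random polynomial and truncated random orthogonal matrices. *J. Stat. Mech.*, P12018, 2010.

[FTZ22] W. FitzGerald, R. Tribe, and O. Zaboronski. Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems. *Ann. Probab.*, 50:2409–2474, 2022.

[GNP17] L. Goldstein, I. Nourdin, and G. Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Ann. Appl. Probab.*, 27:1–47, 2017.

[GP83] P. Groeneboom and R. Pyke. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.*, 11:328–345, 1983.

[HSW26] Y. Han, Y. Shen, and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

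[Kab26] Z. Kabluchko. Central limit theorems for conic intrinsic volumes and Wiener chaos analysis of convex cones. arXiv:2611.39126, 2026.

[Kud63] A. Kudô. A multivariate analogue of the one-sided test. *Biometrika*, 50:403–418, 1963.

[Lin83] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 11:86–94, 1983.

[MS13] S. Matsumoto and T. Shirai. Correlation functions for zeros of a Gaussian power series and Pfaffians. *Electron. J. Probab.*, 18, 2013. Numbering as in arXiv:1212.6108.

[PS18] M. Poplavskyi and G. Schehr. Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials. *Phys. Rev. Lett.*, 121:150601, 2018.

[PS25] Y. Polyanskiy and M. Sellke. Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193, 2025.

[PV05] Y. Peres and B. Virág. Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process. *Acta Math.*, 194:1–35, 2005.

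[PW20] Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

[Ste90] J. R. Stembridge. Nonintersecting paths, Pfaffians, and plane partitions. *Adv. Math.*, 83:96–131, 1990.

[VM26] Variance misspecification and the one-dimensional Gaussian mixture NPMLE. Draft produced by M. Sellke with GPT-5.6, 2026.
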